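\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Nonconvex Stochastic Gradient Descent without Bounded Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) on nonnegative losses with H\"older continuous gradients converges even when no bound on the stochastic gradients is assumed. This was shown by Lei, Hu, Li and Tang. The difficult part of their theorem concerns the gradient at the last iterate. The proofs of it that we know follow the excursions of the gradient norm between two levels and reach a contradiction. We give a short direct proof of the whole theorem. One supermartingale yields the convergence rate and the convergence of the objective values. The last iterate is then handled by telescoping the \emph{cubes} of the expected gradient norms. The same step gives almost sure and mean square convergence of the gradients for every H\"older exponent.
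\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) trains a model by moving against the gradient of the loss at one random example at a time. Its classical nonconvex analysis assumes a uniform bound on the variance of this gradient \cite{ghadimi}, which fails even for least squares. Lei, Hu, Li and Tang \cite{lei} showed that no such bound is needed if the losses are nonnegative and have H\"older continuous gradients. Their main theorem gives a rate for the best iterate and almost sure (a.s.) convergence of the objective values. For Lipschitz gradients it also shows that the expected gradient norm $u_t$ at the last iterate tends to zero.

The last assertion takes the most work. With step sizes $\eta_t$, a descent estimate gives $\sum_t\eta_tu_t^2<\infty$, and this controls $u_t$ only along a subsequence. To exclude oscillation, \cite{lei} supposes that $u_t$ crosses an interval $[\epsilon,2\epsilon]$ infinitely often and estimates the cost of each crossing. Later work has moved this argument into general lemmas \cite{orabona,milzarek}.

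In this paper we remove the crossing argument. In one step $u_t$ falls by at most a multiple of $\eta_t$. Therefore $u_t^3$ falls by at most a multiple of $\eta_tu_t^2$, which is the term already known to be summable. We also shorten the rest of the proof. After a suitable constant is added to the objective, one application of the mean value theorem leads to a recursion with no additive error, and a single supermartingale supplies every remaining estimate. Apart from elementary facts, the proof uses only the convergence of nonnegative supermartingales.

\section{Problem Formulation and Main Results}

Let $\hcal$ be a real Hilbert space with norm $\|\cdot\|$, and let $z,z_1,z_2,\ldots$ be independent examples with a common distribution. Given a measurable loss $f(\bw,z)\geq0$ that is differentiable in $\bw\in\hcal$, the objective is
\[
\ecal(\bw)=\ebb_z[f(\bw,z)].
\]
SGD starts from a fixed $\bw_1$ with $\ecal(\bw_1)<\infty$ and uses deterministic step sizes $\eta_t>0$:
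\begin{equation}\label{sgd}
\bw_{t+1}=\bw_t-\eta_t\bg_t,\qquad \bg_t=\nabla f(\bw_t,z_t).
\end{equation}
The setting of \cite{lei} is the case where $\hcal$ is a reproducing kernel Hilbert space, $f(\bw,z)=\ell(\langle\bw,K_x\rangle,y)$ for $z=(x,y)$, and $\bw_1=0$. Our assumption on the loss is the one made there.

\begin{assumption}\label{asm:smooth}
There are $\alpha\in(0,1]$ and $L>0$ such that, for every $z$, the function $\phi=f(\cdot,z)$ satisfies
\begin{equation}\label{holder}
\|\nabla\phi(\bw)-\nabla\phi(\bv)\|\leq L\|\bw-\bv\|^\alpha,\quad\forall\bw,\bv\in\hcal.
\end{equation}
\end{assumption}

Throughout we write $\gamma=(2L)^{-1/\alpha}$. The next lemma is a coarse form of the usual descent and self-bounding inequalities. The same quantity $1+\|\cdot\|^2$ occurs in both of its parts, so they combine without any conversion of exponents.

\begin{lemma}\label{lem:smooth}
Let $\phi:\hcal\to\rbb$ be differentiable and satisfy \eqref{holder}. For all $\bw,\bv\in\hcal$ and $\eta>0$,
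\begin{equation}\label{descent}
\phi(\bw-\eta\bv)\leq\phi(\bw)-\eta\langle\nabla\phi(\bw),\bv\rangle+L\eta^{1+\alpha}(1+\|\bv\|^2).
\end{equation}
If $\phi$ is nonnegative, then also
\begin{equation}\label{self}
1+\|\nabla\phi(\bw)\|^2\leq 2\big(\gamma+\phi(\bw)\big)/\gamma.
\end{equation}
\end{lemma}

\subsection{General nonconvex objective functions}

The following is the main theorem of \cite{lei}, where it is also Theorem~2.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm:smooth} hold, let $\{\bw_t\}$ be given by \eqref{sgd}, and suppose that $\sum_{t=1}^\infty\eta_t^{1+\alpha}<\infty$.
\begin{enumerate}[(a)]
\item With $C=(\gamma+\ecal(\bw_1))\prod_{t=1}^\infty\big(1+(\eta_t/\gamma)^{1+\alpha}\big)<\infty$, we have for every $T\geq1$
\[
\min_{1\leq t\leq T}\ebb\big[\|\nabla\ecal(\bw_t)\|^2\big]\leq C\Big(\sum_{t=1}^T\eta_t\Big)^{-1}.
\]
\item $\ecal(\bw_t)$ converges a.s.\ to an a.s.\ finite random variable.
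\item If $\alpha=1$ and $\sum_{t=1}^\infty\eta_t=\infty$, then $\ebb[\|\nabla\ecal(\bw_t)\|]\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The limit in Part (b) is called ``almost surely bounded'' in \cite{lei}, and the proof there shows that this means a.s.\ finite. For nonincreasing step sizes, the bound in Part (a) is at most $C/(T\eta_T)$, which gives both rates of \cite[Corollary~3]{lei}.
\end{remark}

The method is not limited to $\alpha=1$ or to convergence in mean. The next result records this. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:strong}
Under the hypotheses of Theorem \ref{thm:main}, with any $\alpha\in(0,1]$, suppose that $\sum_{t=1}^\infty\eta_t=\infty$. Then $\|\nabla\ecal(\bw_t)\|\to0$ both a.s.\ and in mean square.
\end{theorem}

\subsection{Objective functions with Polyak-\L ojasiewicz inequality}

The same estimates recover Parts (a) and (b) of \cite[Theorem~4]{lei}, which concern the Polyak-\L ojasiewicz (PL) condition.

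\begin{assumption}\label{asm:pl}
The objective has a minimizer $\bw^*$, and there is $\mu>0$ such that $2\mu(\ecal(\bw)-\ecal(\bw^*))\leq\|\nabla\ecal(\bw)\|^2$ for all $\bw\in\hcal$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Let Assumptions \ref{asm:smooth} and \ref{asm:pl} hold.
\begin{enumerate}[(a)]
\item If $\sum_t\eta_t^{1+\alpha}<\infty$ and $\sum_t\eta_t=\infty$, then a.s.\ $\ecal(\bw_t)\to\ecal(\bw^*)$ and $\|\nabla\ecal(\bw_t)\|\to0$.
\item If $\eta_t=2/(\mu(t+1))$, then $\ebb[\ecal(\bw_{t+1})]-\ecal(\bw^*)\leq\widetilde Ct^{-\alpha}$ for all $t\geq1$, where $\widetilde C=C(2/(\mu\gamma))^{1+\alpha}$.
\end{enumerate}
\end{theorem}

We omit Part (c) of that theorem because it does not hold as stated; see Remark \ref{rem:counter}.

\section{Related Work and Discussions}

Bertsekas and Tsitsiklis \cite{bertsekas} proved a.s.\ convergence of the gradients when the variance is controlled by the gradient of the objective. Following \cite{lei}, Khaled and Richt\'arik \cite{khaled} obtained rates when it is also allowed to grow with the objective value. In that noise model, Patel and Zhang \cite{patel} proved a.s.\ and $L^1$ convergence of the gradients for every H\"older exponent, and Li and Milzarek \cite{milzarek} gave a general theorem for Lipschitz gradients. Our contribution is the proof, and we claim no priority for the conclusions.

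The shortest earlier route to Theorem \ref{thm:main} that we know has three stages. First, the descent, self-bounding and Young inequalities give a recursion with a multiplicative and an additive error. Second, the Robbins--Siegmund theorem \cite{robbins} is applied to this recursion and to its expectation. Third, a separate result turns a lower limit into a limit. One may use the lemma of Alber, Iusem and Solodov \cite[Proposition~2]{alber} and Mairal \cite[Lemma~A.5]{mairal}, its extension by Orabona \cite{orabona} (see also \cite{liu}), or \cite[Theorem~2.1]{milzarek}. The proofs of these results known to us select excursions between two levels and argue by contradiction, as \cite{lei} does. Bottou, Curtis and Nocedal \cite{bottou} avoid excursions by tracking the squared gradient norm, but they need a twice differentiable objective and a Lipschitz condition on the product of its Hessian and gradient.

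For Parts (a) and (b), our proof is a streamlined form of the first two stages. Lemma \ref{lem:smooth} descends from \cite{ying} and \cite[Lemma~1]{lei}. Bounding a H\"older remainder by a quadratic plus a constant is familiar from \cite{nesterov,patel}, and dividing by a product of growth factors is the device of \cite{robbins}, also used in \cite{khaled}. The shift by $\gamma$ removes the additive error, so the supermartingale can be written down at once.

The main simplification is in the third stage, which becomes one telescoping sum (Lemma \ref{lem:cube}). It requires no thresholds, crossing times or contradiction, and no prior bound on $u_t$. The idea has a precedent in continuous time. Tao \cite{tao} showed that a square integrable function with bounded derivative tends to zero by differentiating its cube; see also \cite[Section~2]{farkas}. In discrete time, taking the tangent to $x^3$ at the earlier point leaves no remainder to estimate. We have not found this argument in the literature on SGD.

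\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with Lemma \ref{lem:smooth} and the telescoping step.

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
The mean value theorem and \eqref{holder} give
\begin{equation}\label{taylor}
|\phi(\bw-\eta\bv)-\phi(\bw)+\eta\langle\nabla\phi(\bw),\bv\rangle|\leq L\eta^{1+\alpha}\|\bv\|^{1+\alpha}.
\end{equation}
Since $r^{1+\alpha}\leq1+r^2$ for $r\geq0$, we obtain \eqref{descent}. Now take $\bv=\nabla\phi(\bw)$ and $\eta=\gamma$ in \eqref{descent}. As $\phi\geq0$ and $L\gamma^{1+\alpha}=\gamma/2$,
\[
0\leq\phi(\bw)-\gamma\|\bv\|^2+\tfrac\gamma2(1+\|\bv\|^2),
\]
which rearranges to \eqref{self}.
\end{proof}

By \eqref{self} and \eqref{holder}, $\nabla f(\bw,z)$ is integrable in $z$ at $\bw=\bw_1$ and hence at every $\bw$. Averaging \eqref{taylor} over $z$ then shows that $\ecal$ is finite and differentiable, with $\nabla\ecal(\bw)=\ebb_z[\nabla f(\bw,z)]$. In particular, $\ecal$ satisfies \eqref{holder}.

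\begin{lemma}\label{lem:cube}
Let $u_k,d_k\geq0$ satisfy $u_k-u_{k+1}\leq d_k$ for all $k$, and let $\liminf_ku_k=0$. Then for every $t$
\[
u_t^3\leq3\sum_{k\geq t}d_ku_k^2.
\]
In particular, $u_t\to0$ if $\sum_kd_ku_k^2<\infty$.
\end{lemma}

\begin{proof}
By convexity of $x^3$ on $[0,\infty)$,
\[
u_k^3-u_{k+1}^3\leq3u_k^2(u_k-u_{k+1})\leq3d_ku_k^2.
\]
Sum over $t\leq k<s$ and let $s\to\infty$ along a subsequence on which $u_s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ebb_t$ denote expectation given $z_1,\ldots,z_{t-1}$, and put
\[
V_t=\gamma+\ecal(\bw_t),\quad G_t=\|\nabla\ecal(\bw_t)\|,\quad\delta_t=(\eta_t/\gamma)^{1+\alpha}.
\]
Applying \eqref{self} to $f(\cdot,z_t)$ gives
\begin{equation}\label{moment}
2\,\ebb_t[\|\bg_t\|]\leq\ebb_t[1+\|\bg_t\|^2]\leq2V_t/\gamma.
\end{equation}
Next apply \eqref{descent} to $\ecal$ with $\bv=\bg_t$. Using $\ebb_t[\bg_t]=\nabla\ecal(\bw_t)$, \eqref{moment} and $2L\eta_t^{1+\alpha}/\gamma=\delta_t$, we get
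\begin{equation}\label{step}
\ebb_t[V_{t+1}]+\eta_tG_t^2\leq(1+\delta_t)V_t.
\end{equation}
Let $S_t=\sum_{k<t}\eta_kG_k^2$ and $P_t=\prod_{k<t}(1+\delta_k)$. Adding $S_t$ to \eqref{step} shows that $\ebb_t[V_{t+1}+S_{t+1}]\leq(1+\delta_t)(V_t+S_t)$. Hence
\[
X_t=(V_t+S_t)/P_t
\]
is a nonnegative supermartingale with $X_1=V_1$. Since $\sum_t\delta_t<\infty$, the products $P_t$ increase to a finite limit, and $\ebb[V_t+S_t]\leq P_tV_1\leq C$. Thus
\begin{equation}\label{budget}
\sup_t\ebb[V_t]\leq C,\qquad\sum_{k=1}^\infty\eta_k\ebb[G_k^2]\leq C.
\end{equation}
Part (a) follows from the second inequality.

For Part (b), recall Doob's theorem that a nonnegative supermartingale converges a.s.\ to a finite limit \cite[Chapter~11]{williams}. This applies to $X_t$. The increasing sequence $S_t$ has an a.s.\ finite limit by \eqref{budget}. Therefore so does $V_t=P_tX_t-S_t$.

For Part (c), let $u_k=\ebb[G_k]$. Since $\nabla\ecal$ is $L$-Lipschitz, \eqref{moment} and \eqref{budget} give
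\[
u_k-u_{k+1}\leq L\eta_k\ebb[\|\bg_k\|]\leq(LC/\gamma)\eta_k.
\]
Also $\sum_k\eta_ku_k^2\leq C$ by \eqref{budget} and Jensen's inequality, so $\sum_k\eta_k=\infty$ forces $\liminf_ku_k=0$. Lemma \ref{lem:cube} now yields
\[
u_t^3\leq\frac{3LC}{\gamma}\sum_{k\geq t}\eta_ku_k^2\xrightarrow[t\to\infty]{}0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}

\begin{proof}
We keep the notation above and replace the gradient norm by its Lipschitz (Pasch--Hausdorff) envelope \cite[Chapter~9]{rockafellar},
\[
\psi(\bw)=\inf_{\bv\in\hcal}\big\{\|\nabla\ecal(\bv)\|+\|\bw-\bv\|\big\}.
\]
As an infimum of nonnegative $1$-Lipschitz functions, $\psi$ is $1$-Lipschitz. If $r$ denotes the expression in braces, then \eqref{holder} gives $\|\nabla\ecal(\bw)\|\leq r+Lr^\alpha$. Taking the infimum, and separately taking $\bv=\bw$, we obtain
\begin{equation}\label{envelope}
\psi(\bw_t)\leq G_t\leq\psi(\bw_t)+L\psi(\bw_t)^\alpha.
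\end{equation}

For mean square convergence, let $u_k=(\ebb[\psi(\bw_k)^2])^{1/2}$. Minkowski's inequality, \eqref{moment} and \eqref{budget} give $u_k-u_{k+1}\leq(2C/\gamma)^{1/2}\eta_k$. Moreover $\sum_k\eta_ku_k^2\leq C$, so $\liminf_ku_k=0$, and $u_t\to0$ by Lemma \ref{lem:cube}. By \eqref{envelope} and Jensen's inequality, $(\ebb[G_t^2])^{1/2}\leq u_t+Lu_t^\alpha\to0$.

For a.s.\ convergence, let $u_k=\psi(\bw_k)$ and $d_k=\eta_k\|\bg_k\|$, so that $u_k-u_{k+1}\leq d_k$. Since $\sum_k\eta_kG_k^2<\infty$ a.s., we have $\liminf_ku_k=0$ a.s. By \eqref{moment} and \eqref{budget},
\[
\ebb\Big[\sum_k\frac{d_ku_k^2}{V_k}\Big]\leq\sum_k\eta_k\ebb\Big[\frac{G_k^2\,\ebb_k[\|\bg_k\|]}{V_k}\Big]\leq\frac C\gamma.
\]
The sequence $V_k$ is a.s.\ bounded by Theorem \ref{thm:main}(b), so $\sum_kd_ku_k^2<\infty$ a.s. Lemma \ref{lem:cube} applies on almost every path, and \eqref{envelope} gives $G_t\to0$.
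\end{proof}

\subsection{Proof of Theorem \ref{thm:pl}}

\begin{proof}
Part (a) is immediate from Theorem \ref{thm:strong} and Assumption \ref{asm:pl}. For Part (b), let $B_t=\ebb[\ecal(\bw_t)]-\ecal(\bw^*)\geq0$. By \eqref{step}, \eqref{budget} and Assumption \ref{asm:pl},
\[
B_{t+1}\leq(1-2\mu\eta_t)B_t+C\delta_t\leq\frac{t-1}{t+1}B_t+\frac{\widetilde C}{(t+1)^{1+\alpha}}.
\]
Hence $t(t+1)B_{t+1}\leq(t-1)tB_t+\widetilde Ct^{1-\alpha}$. Summing over $t\leq T$ gives $T(T+1)B_{T+1}\leq\widetilde CT^{2-\alpha}$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:counter}
Theorem 4(c) of \cite{lei} asserts that $B_{t+1}\leq(1-\mu\eta)^tB_1$ when $\alpha=1$, $\eta_t=\eta\leq\mu/L^2$ and $\nabla f(\bw^*,z)=0$ a.s. Its proof treats the stationary point $\bw^*$ as a minimizer of each nonconvex loss. For a counterexample, take $\hcal=\rbb^2$, $\bw_1=0$, $\bw^*=(-\sqrt2,0)$ and $\mu=1/100$. Write $\bw-\bw^*=(p,q)$ and choose uniformly among the four losses
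\[
1\pm\cos\big((p+q)/\sqrt2\big),\qquad q^2/2,\qquad 2\mu p^2.
\]
Each is a function of one linear form in $\bw$. The hypotheses hold with $L=1$ and $\ecal=\frac12+\frac\mu2p^2+\frac18q^2$, and $B_1=\mu$. After one step with $\eta=\mu$ we have $\ebb[p]=\sqrt2(1-\mu^2)$ and $\ebb[q^2]=\mu^2(\sin1)^2/4$. Therefore
\[
B_2\geq\mu(1-\mu^2)^2+\mu^2(\sin1)^2/32>(1-\mu^2)B_1.
\]
This does not affect Theorem \ref{thm:main}.
\end{remark}

\section{Conclusion}

The convergence theorem of Lei, Hu, Li and Tang follows from the mean value theorem, one supermartingale and one telescoping sum of cubes. The last step uses only a weighted square summability bound and a one-sided bound on increments. It can therefore replace the crossing argument for any stochastic method that provides these two estimates.

\end{document}
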